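\documentclass[12pt]{elsarticle}
\usepackage{times}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\val}{{\sf val}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\begin{frontmatter}

\title{Which Tile to Discard? An Approximation Scheme for\\ Single-Player Mahjong with Fixed Hand Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In single-player Mahjong, an agent draws up to $k$ tiles without replacement from a known collection and decides after each draw what to discard. Li and Yan gave an optimal policy by a recursion whose cost is exponential in $k$. We prove that, for every fixed hand size $h$ (ordinarily 14) and every fixed $\varepsilon>0$, a randomised policy obtains at least $1-\varepsilon$ times the optimal expected score with $O(n^{h+1})$ operations per decision, where $n$ is the number of tiles. The horizon, the legal hands and their non-negative scores are arbitrary. Only the constant factor depends on $\varepsilon$, although it is far too large for practical use. The key fact is that a near-optimal agent can throw away immediately all but $O_h(\varepsilon^{-(h+4)})$ of the tiles she draws, however long the game lasts. For suitably constructed legal hands she must keep $\Omega_h(\varepsilon^{-\lfloor (h-1)/2\rfloor})$ of them.
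\end{abstract}

\end{frontmatter}

\section{Introduction}

For some games studied in AI, such as checkers \cite{Schaeffer} and heads-up limit hold'em \cite{Bowling}, we have policies that are provably optimal or nearly so. Mahjong programs are strong \cite{Kurita,Suphx}, but the evidence for their strength is experimental. Guarantees are difficult even for the single-player core of the game, in which one draws and discards tiles in the hope of forming a legal hand of 14 tiles.

Li and Yan \cite{LiYan} formalised this core. Their agent has a \emph{knowledge base} $\omega$, which lists the tiles still available, and she maximises her chance of completing a hand within $k$ draws. They showed that the natural greedy rule is not optimal, and they gave a recursion of depth $k$ that is. For future work they proposed larger sets of tiles, other collections of legal hands, and scores. The following definition covers all three.

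\begin{definition}
Let $h\geq 2$. An \emph{$h$-tile} is a multiset of $h$ tiles. A \emph{variation} with hand size $h$ consists of a finite set of tiles and a function $f$ that gives each $h$-tile a \emph{score} in $[0,\infty)$. An $h$-tile is \emph{legal} if its score is positive.
\end{definition}

For example, the game Mahjong-0 of \cite{LiYan} has $h=14$. Its score is 1 on the 14-tiles made of four melds and a pair, and 0 on the others.

When $h$ is fixed, the number of hands is polynomial in the number $n$ of tiles. The obstacle is the knowledge base. It changes with every draw, it has exponentially many possible values, and the best discard depends on it. We show that this obstacle disappears if we give up an arbitrarily small fraction of the score. For the single-player game with fixed hand size $h$, we prove the following.

\begin{itemize}
\item For each fixed $\varepsilon>0$, one randomised policy earns at least $1-\varepsilon$ times the optimal expected score in every variation, from every hand and knowledge base, and for every $k$. It uses $O(n^{h+1})$ operations per decision (Theorem~\ref{thm:main}). For comparison, the score table can have $\binom nh$ entries.
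\item A fraction $1-\varepsilon$ of the optimum can be earned while keeping only $O_h(\varepsilon^{-(h+4)})$ drawn tiles in the whole game (Theorem~\ref{thm:few}). This bound does not depend on $k$, $n$ or $f$.
\item The exponent in the last bound must grow linearly with $h$. In certain artificial variations, $\Omega_h(\varepsilon^{-\lfloor (h-1)/2\rfloor})$ tiles have to be kept (Theorem~\ref{thm:lower}).
\end{itemize}

To our knowledge, this is the first polynomial-time approximation scheme for the discard problem. The results are asymptotic: our constants give no speed-up for the 108 tiles of Mahjong-0. As in the recursion of \cite{LiYan}, there are no opponents and no robbing of tiles.

Section~2 sets up the model and proves two stability lemmas. Section~3 bounds the number of tiles to be kept. Section~4 estimates the value of a position, and Section~5 turns these estimates into a policy. Section~6 discusses related work and open questions. Two longer proofs are in the appendices.

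\section{Hands, policies and values}

All collections of tiles are multisets, and $+$, $-$, $\subseteq$ have their multiset meanings.

\begin{definition}
A \emph{hand} is a multiset of at most $h-1$ tiles. A \emph{position} $(H,\omega,k)$ consists of a hand $H$, a multiset $\omega$ of $w=\norm{\omega}$ available tiles, and a \emph{horizon} $0\leq k\leq w$. The tiles of $\omega$ are drawn in a uniformly random order $Y_1,Y_2,\ldots$. When the agent holds $H$ and draws $y$, she either \emph{passes}, so that $y$ is discarded, or \emph{keeps} $y$, in which case she chooses $S\subseteq H$ and replaces $H$ with $S+y$. If $S+y$ is an $h$-tile, the game ends with score $f(S+y)$. If this does not happen within $k$ draws, the score is 0. The largest expected score of any policy is denoted by $\val(H,\omega,k)$.
\end{definition}

Short hands are only a convenience, since an agent who must hold exactly $h-1$ tiles can carry the unwanted ones along. In Mahjong-0, the step $k$ value $\val_k(T,\omega,i)$ of \cite{LiYan} is therefore $\val(T-T[i],\omega,k)$.

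\begin{example}\label{ex:wait}
Let $H$ consist of four melds and a single tile $x$. Let $\omega$ contain one more $x$, together with $w-1$ tiles that occur in no legal 14-tile. With scores 0 and 1, we have $\val(H,\omega,w)=1$. Cutting off the recursion at depth $j$ gives $j/w$. Ignoring the changes in $\omega$, that is, drawing with replacement, gives $1-(1-1/w)^w$, which tends to $1-1/e$. So neither shortcut approximates the value arbitrarily well.
\end{example}

We shall work mostly with a game in which keeping a tile is slightly penalised.

\begin{definition}
Let $0\leq c<1$ and $z=1-c$. If the agent keeps $N$ tiles in all, her \emph{discounted score} $R$ is $z^N$ times her score. We write $U(H,\omega,k)$ for the largest expected discounted score. For an $h$-tile $G$, we put $U(G,\omega,k)=f(G)$.
\end{definition}

Thus $U\leq\val$, with equality when $c=0$. For a hand $H$, we have $U(H,\omega,0)=0$ and
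\begin{equation}\label{eq:rec}
U(H,\omega,k)=\E\max\Big\{U(H,\omega-Y_1,k-1),\ z\max_{S\subseteq H}U(S+Y_1,\omega-Y_1,k-1)\Big\}.
\end{equation}
By induction, $U(S,\omega,k)\leq U(H,\omega,k)$ for hands $S\subseteq H$. Also, $U$ is non-decreasing in $k$. Giving different names to identical tiles changes no value, so we may tell copies apart whenever this is convenient.

\paragraph{Notation} Fix $\omega$ and $k$. Let $\E_t$ denote expectation given $Y_1,\ldots,Y_t$, let $x^+=\max\{x,0\}$, and put
\begin{align*}
U_t(G)&=U(G,\ \omega-Y_1-\cdots-Y_t,\ k-t),\\
g_t(H,y)&=\Big(z\max_{S\subseteq H}U_t(S+y)-U_t(H)\Big)^+ .
\end{align*}
For a hand $H$ and $t<k$, Eq.~\eqref{eq:rec} says that
\begin{equation}\label{eq:gamma}
\gamma_t(H):=U_t(H)-\E_tU_{t+1}(H)=\E_t\,g_{t+1}(H,Y_{t+1})\geq 0 .
\end{equation}

\paragraph{Imitation} The agent may build an imagined sequence of tiles, term by term, and run a policy $\pi$ on it. Each term is either the tile she has just drawn or a \emph{phantom}, which she cannot keep. She \emph{imitates} $\pi$ as follows. Whenever $\pi$ keeps a real tile, she keeps it too and retains exactly the real tiles that $\pi$ retains. On all other draws she passes. Her hand always contains the real part of the imagined hand. So, unless the final $h$-tile of $\pi$ contains a phantom, she gets the same score as $\pi$ and keeps no more tiles than $\pi$ does.

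\begin{lemma}\label{lem:idle}
For every hand $H$ and $t<k$, we have $\gamma_t(H)\leq h\,U_t(H)/(k-t)$.
\end{lemma}
\begin{proof}
We may assume $t=0$. The agent passes on $Y_1$ and chooses $J$ uniformly from $\{1,\ldots,k\}$. She then imitates an optimal policy for $(H,\omega,k)$ on the sequence obtained by inserting $Y_1$, as a phantom, in place $J$ among $Y_2,\ldots,Y_k$. For each value of $J$, this sequence is distributed as $(Y_1,\ldots,Y_k)$. It is therefore independent of $J$. At most $h$ places supply the final $h$-tile, so, given the sequence, the phantom is needed with probability at most $h/k$. Hence $\E\, U_1(H)\geq(1-h/k)U_0(H)$.
\end{proof}

\begin{lemma}\label{lem:horizon}
For integers $1\leq\Delta\leq k$, we have
\[U(H,\omega,k-\Delta)\geq\big(1-2h\sqrt{\Delta/k}\,\big)\,U(H,\omega,k).\]
\end{lemma}
\begin{proof}
Put $\xi=\sqrt{\Delta/k}$ and $u_j=U(H,\omega,j)$. We may assume $\xi\leq 1/2$ and $u_k>0$.

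Suppose $w-k\leq\xi k$. Choose an $h$-tile $G\subseteq H+\omega$ that maximises $z^{|G\setminus H|}f(G)$. This maximum is at least $u_k$. The agent fixes copies of the missing tiles of $G$ and keeps just these. She fails only if one of them is among the last $w-k+\Delta$ tiles of the order. This has probability at most $h(\xi+\xi^2)\leq 2h\xi$.

Suppose $w-k>\xi k$, and let $1\leq j\leq k$. We build an imagined sequence of length $j$ from $j-1$ draws. Choose $J$ uniformly from $\{1,\ldots,j\}$. The terms before place $J$ are real draws. Term $J$ is a phantom, chosen uniformly from the tiles not yet used in the sequence. From then on, exactly one undrawn tile has already been used. Each later term is the next draw, unless that draw is the used tile. In that case the term is a new phantom, again uniform among the unused tiles.

Given the past, and given whether it is a phantom, each term is uniform among the unused tiles. A term in place $i>J$ is a phantom with probability $1/(w-i+2)$, whatever the past. So the sequence has the correct distribution and is independent of the set of phantom places. Each place is in that set with probability at most $1/j+1/(w-k)$. Imitation gives
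\[u_j-u_{j-1}\leq\Big(\frac hj+\frac h{w-k}\Big)u_j .\]
Summing over $k-\Delta<j\leq k$, and using $j\geq 3k/4$ and $u_j\leq u_k$, we get $u_k-u_{k-\Delta}\leq(\frac43h\xi^2+h\xi)u_k\leq 2h\xi u_k$.
\end{proof}

\section{The number of kept tiles}

This section is devoted to the next two theorems.

\begin{theorem}\label{thm:few}
For each $h\geq2$ there is a constant $C_h$ with the following property. For every $0<\varepsilon\leq1/2$, every variation with hand size $h$ and every position $(H,\omega,k)$, some policy keeps at most $C_h\varepsilon^{-(h+4)}$ tiles and has expected score at least $(1-\varepsilon)\val(H,\omega,k)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $h\geq3$ and $r=\lfloor(h-1)/2\rfloor$. There is $a_h>0$ such that, for every integer $b\geq2$, some variation with hand size $h$ and scores in $\{0,1\}$ has a position $(H,\omega,k)$ in which every policy that keeps at most $b^r/4$ tiles has expected score at most $\val(H,\omega,k)-a_h/b$.
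\end{theorem}

For 14-tiles, the number needed in the worst variation is thus between $\Omega(\varepsilon^{-6})$ and $O(\varepsilon^{-18})$. Theorem~\ref{thm:lower} is proved in \ref{app:lower}.

For Theorem~\ref{thm:few}, we must show that $U$ is close to $\val$ for some constant $c>0$. The danger is that an optimal policy makes a great many exchanges, each gaining less than the penalty. We exclude this by turning $U$ into an upper bound on $\val$ in two steps. A bonus for small sub-hands pays for the penalties, and an average over the near future controls the error caused by the bonus. We treat the average first, in a form that also serves Section~4.

\subsection{Averaging over the near future}

\begin{definition}
In the \emph{batch game} with batch size $d$ and discount $z'\in(0,1]$, the agent draws $d$ tiles at once in each round and may keep at most one of them. Its value $Z$ with $m$ rounds, where $md\leq w$, is given by $Z(G,\omega,m)=f(G)$ for $h$-tiles, $Z(H,\omega,0)=0$ for hands, and
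\begin{equation}\label{eq:batch}
Z(H,\omega,m)=\E\max\Big\{Z(H,\omega-B,m-1),\ z'\max_{y\in B,\,S\subseteq H}Z(S+y,\omega-B,m-1)\Big\},
\end{equation}
where $B=Y_1+\cdots+Y_d$.
\end{definition}

When $d=1$ and $z'=1$, this is the original game.

\begin{proposition}\label{prop:avg}
Fix $\omega$, $k$ and $\beta,\kappa\geq0$. For $0\leq t\leq k$ and $|G|\leq h$, let $\Psi_t(G)$ be a function of the multiset $Y_1+\cdots+Y_t$. Suppose that
\begin{itemize}
\item[\rm(i)] $\Psi_t(G)\geq f(G)$ for every $h$-tile $G$;
\item[\rm(ii)] $U_t(H)\leq\Psi_t(H)\leq(1+\beta)U_t(H)$ for every hand $H$;
\item[\rm(iii)] for every hand $H$ and $t<k$,
\[\E_t\Big(z'\max_{S\subseteq H}\Psi_{t+1}(S+Y_{t+1})-\Psi_{t+1}(H)\Big)^+\leq\gamma_t(H)+\frac{\kappa\,U_t(H)}{k-t}.\]
\end{itemize}
Then, for every hand $H$ and all positive integers $d,D,m$ with $d\leq D$ and $md\leq k-2D$,
\[Z(H,\omega,m)\leq U(H,\omega,k)\,\exp\Big(\frac{2k\beta}{D}+\frac{hk(d-1)}{D^2}+3\kappa\ln\frac kD\Big).\]
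\end{proposition}
\begin{proof}
For $t\leq k-2D$, define
\[\Phi_t(G)=\frac1D\sum_{i=0}^{D-1}\E_t\Psi_{t+i}(G).\]
Fix a hand $H$ and a time $t$ with $t+d\leq k-2D$. For $i\geq t$, put $a_i=\E_tU_i(H)$. By Eq.~\eqref{eq:gamma} and Lemma~\ref{lem:idle},
\begin{equation}\label{eq:a}
0\leq a_i-a_{i+1}=\E_t\gamma_i(H)\leq\frac{h\,a_i}{k-i}.
\end{equation}
Together with (ii), this gives $\Phi_t(H)\geq\frac1D\sum_{i=0}^{D-1}a_{t+i}\geq a_{t+D}$. We want to bound the expectation of
\[X=\max\Big\{\Phi_{t+d}(H),\ z'\max_{t<l\leq t+d,\ S\subseteq H}\Phi_{t+d}(S+Y_l)\Big\}.\]
We have $X\leq\Phi_{t+d}(H)+\sum_{l=t+1}^{t+d}X_l$, where
\[X_l=\Big(z'\max_{S\subseteq H}\Phi_{t+d}(S+Y_l)-\Phi_{t+d}(H)\Big)^+.\]
For the first term, cancellation and (ii) give
\begin{equation}\label{eq:decay}
\begin{split}
\E_t\Phi_{t+d}(H)-\Phi_t(H)&=\frac1D\sum_{i=0}^{d-1}\E_t\big[\Psi_{t+D+i}(H)-\Psi_{t+i}(H)\big]\\
&\leq\frac dD\big((1+\beta)a_{t+D}-a_{t+d-1}\big).
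\end{split}
\end{equation}
For the other terms, convexity of the maximum and of the positive part gives
\[\E_tX_l\leq\frac1D\sum_{u=t+d}^{t+d+D-1}\E_t\Big(z'\max_{S\subseteq H}\Psi_u(S+Y_l)-\Psi_u(H)\Big)^+.\]
Since $t<l\leq u$, interchanging $Y_l$ and $Y_u$ preserves the conditional distribution of the draws and leaves $\Psi_u$ unchanged. So we may replace $Y_l$ with $Y_u$ and apply (iii) at time $u-1$. The term with index $u$ is then at most $a_{u-1}-a_u+\kappa a_{u-1}/(k-u+1)$. From $k-t\geq2D+d\geq\frac32(D+d)$ we get $k-u+1\geq(k-t)/3$. Also, $a_{u-1}\leq a_{u-d}$. Therefore
\begin{equation}\label{eq:gain}
\E_tX_l\leq\frac{a_{t+d-1}-a_{t+d+D-1}}{D}+\frac{3\kappa}{k-t}\,\Phi_t(H).
\end{equation}
Add Eq.~\eqref{eq:decay} to the $d$ inequalities \eqref{eq:gain}. The terms $a_{t+d-1}$ cancel, and Eq.~\eqref{eq:a} gives $a_{t+D}-a_{t+D+d-1}\leq(d-1)h\,a_{t+D}/D$. Hence
\begin{equation}\label{eq:super}
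\E_tX\leq(1+e_t)\,\Phi_t(H),\qquad e_t=\frac{d\beta}{D}+\frac{hd(d-1)}{D^2}+\frac{3\kappa d}{k-t}.
\end{equation}

By (i), $\Phi_t(G)\geq f(G)$ for $h$-tiles, and $\Phi_{md}$ is non-negative on hands. Backward induction over the rounds, using Eqs.~\eqref{eq:batch} and \eqref{eq:super}, now yields
\[Z(H,\omega,m)\leq\Phi_0(H)\prod_{j=0}^{m-1}(1+e_{jd}).\]
It remains to note that $\Phi_0(H)\leq(1+\beta)U_0(H)$, that $md\leq k$, and that $\sum_{j<m}d/(k-jd)\leq\ln\frac{k}{k-md}\leq\ln\frac kD$.
\end{proof}

\subsection{A bonus for small sub-hands}

Let $0<\beta\leq1$, $0<\rho\leq1/6$ and $c\leq\beta\rho^h$. For $|G|\leq h$, define
\begin{equation}\label{eq:psi}
\Psi_t(G)=\max_{S\subseteq G}\big(1+\beta\rho^{|S|}\big)U_t(S).
\end{equation}
A new tile can raise $\Psi_t$ only by improving some sub-hand enough to make up for a lost bonus. That improvement is much larger than the penalty $c$ and the remaining bonus. The next lemma makes this precise.

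\begin{lemma}\label{lem:bonus}
The function in Eq.~\eqref{eq:psi} satisfies conditions {\rm(i)--(iii)} of Proposition~\ref{prop:avg} with $z'=1$ and $\kappa=2^{h+2}h\rho$.
\end{lemma}
\begin{proof}
Conditions (i) and (ii) follow from the definition and from the monotonicity of $U_t$ on hands. We claim that, for every hand $H$ and tile $y$,
\begin{equation}\label{eq:static}
\Psi_t(H+y)-\Psi_t(H)\leq g_t(H,y)+8\rho\sum_{S\subseteq H}g_t(S,y).
\end{equation}
Suppose the left side is positive. Then the maximum defining $\Psi_t(H+y)$ is attained at $S+y$ for some $S\subseteq H$. Write $u=U_t(S+y)$ and $b=\beta\rho^{|S|}$. Since $|S|\leq h-1$, we have $c\leq\rho b$. Moreover,
\[(1+\rho b)u=\Psi_t(H+y)>\Psi_t(H)\geq(1+b)U_t(S).\]
As $b\leq1$, this gives $U_t(S)\leq u-(1-\rho)bu/2$. Thus
\[g_t(S,y)\geq(1-c)u-U_t(S)\geq\frac{1-3\rho}{2}\,bu\geq\frac{bu}{4}.\]
The left side of Eq.~\eqref{eq:static} is at most
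\[(1+\rho b)u-U_t(H)\leq g_t(H,y)+(c+\rho b)u\leq g_t(H,y)+8\rho\,g_t(S,y),\]
which proves the claim.

Since $\Psi_t$ is monotone, $\max_{S\subseteq H}\Psi_t(S+y)=\Psi_t(H+y)\geq\Psi_t(H)$. Apply Eq.~\eqref{eq:static} at time $t+1$ with $y=Y_{t+1}$. By Eq.~\eqref{eq:gamma}, the left side of (iii) is at most $\gamma_t(H)+8\rho\sum_{S\subseteq H}\gamma_t(S)$. The sum has at most $2^{h-1}$ terms, and each is at most $hU_t(H)/(k-t)$ by Lemma~\ref{lem:idle}.
\end{proof}

For $0<\varepsilon\leq1/2$, put
\[\delta=\Big(\frac{\varepsilon}{8h}\Big)^2,\qquad\beta=\frac{\varepsilon\delta}{16},\qquad\rho=\frac{\varepsilon}{2^{h+6}h\ln(2/\delta)},\qquad c_h(\varepsilon)=\beta\rho^h .\]

\begin{proposition}\label{prop:discount}
If $c\leq c_h(\varepsilon)$, then $U(H,\omega,k)\geq(1-\varepsilon)\val(H,\omega,k)$ in every position of every variation with hand size $h$.
\end{proposition}
\begin{proof}
If $k<1/\delta$, then $z^k\geq1-c/\delta\geq1-\varepsilon$, and the result follows. Otherwise let $D=\lfloor\delta k\rfloor\geq\delta k/2$. Apply Proposition~\ref{prop:avg} and Lemma~\ref{lem:bonus} with $d=1$ and $m=k-2D$. The exponent is at most $4\beta/\delta+3\kappa\ln(2/\delta)\leq\varepsilon/2$, so
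\[U(H,\omega,k)\geq e^{-\varepsilon/2}\,\val(H,\omega,k-2D).\]
We have $2h\sqrt{2\delta}\leq\varepsilon/2$. So Lemma~\ref{lem:horizon}, applied to the undiscounted game, gives $\val(H,\omega,k-2D)\geq(1-\varepsilon/2)\val(H,\omega,k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Take an optimal policy for the discounted game, and make it pass for ever once it has kept $s$ tiles. The original policy has $\E[R;\,N>s]\leq z^s\val(H,\omega,k)$. So the expected discounted score of the truncated policy is at least
\begin{equation}\label{eq:trunc}
U(H,\omega,k)-z^s\,\val(H,\omega,k).
\end{equation}
Choose $c=c_h(\varepsilon/2)$ and $s=\lceil c^{-1}\ln(2/\varepsilon)\rceil$. By Proposition~\ref{prop:discount}, this quantity is at least $(1-\varepsilon)\val(H,\omega,k)$. Finally, $s=O_h\big(\varepsilon^{-(h+3)}\ln^{h+1}(1/\varepsilon)\big)=O_h(\varepsilon^{-(h+4)})$.
\end{proof}

\section{Estimating the value of a position}

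Fix $h$ and $0<\varepsilon\leq1/2$. Choose a rational $\zeta\in(0,1)$ so close to 1 that $c=1-\zeta^4$ is at most $c_h(\varepsilon)$, and put $\eta=(1-\zeta)/4$. Then $z=\zeta^4$, and Proposition~\ref{prop:discount} gives
\begin{equation}\label{eq:two}
\val\leq2U\quad\text{in every position.}
\end{equation}
In this section and the next, all constants may depend on $h$ and $\varepsilon$, but on nothing else. An \emph{operation} is an arithmetic operation, a comparison, a table access, an evaluation of $f$, or a uniform random choice from a list. We give all tiles different names.

\begin{proposition}\label{prop:estimate}
Let $(H,\omega,k)$ be a position and let $n\geq\max\{2,|H|+w\}$. With $O(n^{h+1})$ operations, one can compute a number $\widehat U$ that satisfies
\[\zeta\,U(H,\omega,k)\leq\widehat U\leq\zeta^{-1}U(H,\omega,k)\]
with probability at least $1-\varepsilon/(2^hn)$.
\end{proposition}

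The method depends on whether $k$ is a small fraction of $w$.

\subsection{Short horizons}

In the \emph{replacement game}, the draws are independent and uniform on the fixed set $\omega$, and the agent must pass if she already holds the drawn tile. Write $U'(H,k)$ for its optimal expected discounted score. Example~\ref{ex:wait} shows that this game is misleading for long horizons. For short ones it is accurate, even when $k$ is so large that many draws are repeats.

\begin{proposition}\label{prop:replace}
Let $0<\theta<1$ and $k\leq\theta w$. Then
\[U'(H,k)\geq(1-3h\theta^{1/4})\,U(H,\omega,k)\quad\text{and}\quad U(H,\omega,k)\geq(1-9h\theta/c^2)\,U'(H,k).\]
\end{proposition}
\begin{proof}
This is proved in \ref{app:replace}.
\end{proof}

\subsection{Long horizons}

A long game can be compressed into a constant number of rounds.

\begin{proposition}\label{prop:batch}
There are constants $m$ and $k_0$ such that, for each $k\geq k_0$, one can compute an integer $d$ with $k/(4m)\leq d\leq k/m$ for which the batch game with discount $z$ satisfies
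\[(1-\eta)\,U(H,\omega,k)\leq Z(H,\omega,m)\leq(1+\eta)\,U(H,\omega,k).\]
\end{proposition}
\begin{proof}
Let $\delta=(\eta/(16h))^2$. Choose positive integers $s,m,k_0$ with
\[z^s\leq\eta/4,\qquad m\geq\max\{s/\delta,\ 8h/(\eta\delta^2)\},\qquad k_0\geq m/\delta.\]
Put $D=\lfloor\delta k\rfloor$ and $d=\lfloor(k-2D)/m\rfloor$. Then $k/(4m)\leq d\leq k/m\leq\delta k/2\leq D$.

For the upper bound, use Proposition~\ref{prop:avg} with $\Psi_t=U_t$, $z'=z$ and $\beta=\kappa=0$. Condition (iii) is then Eq.~\eqref{eq:gamma}. The exponent is at most $4h/(m\delta^2)\leq\eta/2$, and $e^{\eta/2}\leq1+\eta$.

For the lower bound, put $k'=(m-s)d$. Let $\pi$ be a deterministic optimal policy for the discounted game from $(H,\omega,k')$, truncated after $s$ kept tiles. In the batch game, show the tiles of each batch to $\pi$ one at a time, in random order. As soon as $\pi$ keeps a tile, make the same move and skip the rest of the batch without showing it to $\pi$.

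The place of the next tile shown is determined by the tiles shown so far. Given these, the other tiles are in uniformly random order. So the next tile shown is uniform among those not yet shown, and $\pi$ sees a correctly distributed sequence. At most $sd$ tiles are skipped, so $\pi$ finishes within $m$ rounds. Eqs.~\eqref{eq:trunc} and \eqref{eq:two} give $Z(H,\omega,m)\geq(1-\eta/2)U(H,\omega,k')$. Since $k-k'\leq2D+m+sd\leq4\delta k$, Lemma~\ref{lem:horizon} gives $U(H,\omega,k')\geq(1-\eta/4)U(H,\omega,k)$.
\end{proof}

\paragraph{The sampling procedure} We build a tree of depth $m$ whose nodes carry knowledge bases. The root carries $\omega$. An internal node carrying $\omega'$ has $L$ children. They carry $\omega'-B_1,\ldots,\omega'-B_L$, where the $B_i$ are independent uniform batches of $d$ tiles from $\omega'$. At a node carrying $\omega'$ we store a number for every hand contained in $(H+\omega)-\omega'$. These numbers are 0 at the leaves. At an internal node they are computed by Eq.~\eqref{eq:batch}, with the expectation replaced by the average over the children, and with $f$ used for $h$-tiles. One tree serves all hands, because the discards do not affect the draws.

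\begin{proof}[Proof of Proposition~\ref{prop:estimate}]
Choose a constant $\theta>0$ with $3h\theta^{1/4}\leq\eta$ and $9h\theta/c^2\leq\eta$.

If $k\leq\theta w$, return $U'(H,k)$. This is accurate enough by Proposition~\ref{prop:replace}. Its recursion has $k$ stages, $O(n^{h-1})$ hands and at most $n$ possible draws, so it takes $O(n^{h+1})$ operations.

If $\theta w<k<k_0$, then $w$ is bounded by a constant, and we evaluate Eq.~\eqref{eq:rec} exactly.

Otherwise, run the sampling procedure and return the number stored for $H$ at the root. Here $d/w\geq p:=\theta/(4m)$. Consider a node carrying $\omega'$ with $m'\geq1$ rounds left, and a hand $H'$. Let $X$ be the maximum in Eq.~\eqref{eq:batch}, formed with the exact values of $Z$, so that $\E X=Z(H',\omega',m')$. We claim that
\begin{equation}\label{eq:ratio}
0\leq X\leq K\,\E X,\qquad\text{where }K=(zp)^{-h}.
\end{equation}
Let $G$ have the largest score among the $h$-tiles in $H'+\omega'$ with $|G\setminus H'|\leq m'$. If there is no such $G$, then $X=0$. Otherwise $X\leq f(G)$. List the missing tiles of $G$ as $y_1,\ldots,y_j$, where $j\leq\min\{h,m'\}$. With probability at least $(d/w)^j\geq p^h$, each $y_i$ lies in the $i$-th remaining batch. Collecting these tiles shows that $\E X\geq(zp)^hf(G)$, which proves Eq.~\eqref{eq:ratio}.

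Hoeffding's inequality \cite{Hoeffding} says that an average of $L$ independent variables in $[0,a]$ differs from its mean by more than $x$ with probability at most $2e^{-2Lx^2/a^2}$. So the average of $X$ over the children is within a factor $1\pm\eta/m$ of $\E X$, except with probability at most $2\exp(-2L\eta^2/(mK)^2)$. There are at most $L^m$ internal nodes and at most $n^h$ hands at each. Taking $L$ to be a large constant multiple of $\lceil\ln n\rceil$ makes the total probability of an exception at most $\varepsilon/(2^hn)$.

Suppose there is no exception. The maximum in Eq.~\eqref{eq:batch} is monotone and positively homogeneous in the values of $Z$. By induction from the leaves, the number returned is between $(1-\eta/m)^m$ and $(1+\eta/m)^m$ times $Z(H,\omega,m)$. By Proposition~\ref{prop:batch}, it is between $1-2\eta$ and $e^{2\eta}$ times $U(H,\omega,k)$, which suffices. Each edge of the tree costs $O(n^h)$ operations. As $m$ is constant, the total is $O(n^h\ln^mn)=O(n^{h+1})$.
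\end{proof}

\section{Decision making}

Good estimates do not by themselves give a good policy, because a small loss at each of $k$ decisions may add up to a large one. The discount prevents this. The agent is never actually charged the penalty, so she can spend it on her estimation errors.

\begin{theorem}\label{thm:main}
Fix $h\geq2$ and $0<\varepsilon<1$. There are a constant $C=C(h,\varepsilon)$ and a randomised policy such that the following holds for every variation with hand size $h$ and every position $(H,\omega,k)$, where $n=|H|+\norm{\omega}\geq2$. The policy uses at most $Cn^{h+1}$ operations per decision, and its expected score is at least $(1-\varepsilon)\val(H,\omega,k)$. With the same number of operations, $\val(H,\omega,k)$ can be estimated within a factor $1\pm\varepsilon$ with probability at least $1-\varepsilon$.
\end{theorem}

\paragraph{The tile to discard} Suppose the agent holds $H$ and her $t$-th draw is $y$. She applies Proposition~\ref{prop:estimate}, with fresh random choices and the initial value of $n$, to obtain estimates $\widehat U(H)$ of $U_t(H)$ and $\widehat U(S+y)$ of $U_t(S+y)$ for all $S\subseteq H$. For an $h$-tile she uses the score itself. Let $G$ have the largest estimate among the multisets $S+y$. She moves to $G$ if
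\[\zeta^2\,\widehat U(G)>\widehat U(H),\]
and she passes otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the constants of Section~4 and prove the theorem with $2\varepsilon$ in place of $\varepsilon$. A decision needs at most $2^h$ estimates, which gives the bound on operations. Given the past and the current draw, all these estimates are accurate with probability at least $1-\varepsilon/n$. Suppose they are.

If the agent moves to $G$, then $U_t(G)\geq\zeta\widehat U(G)>\zeta^{-1}\widehat U(H)\geq U_t(H)$. Also, $U_t(G)\geq\zeta\widehat U(S+y)\geq\zeta^2U_t(S+y)$ for all $S\subseteq H$. If she passes, then $U_t(H)\geq\zeta\widehat U(H)\geq\zeta^3\widehat U(S+y)\geq\zeta^4U_t(S+y)$ for all $S\subseteq H$. In both cases, the multiset $H_t$ that she holds after the decision satisfies
\[U_t(H_t)\geq\max\Big\{U_t(H),\ z\max_{S\subseteq H}U_t(S+y)\Big\}.\]

Let $H_t$ stay constant once the game has ended. Values are non-negative, so Eq.~\eqref{eq:rec} gives $\E\,U_t(H_t)\geq(1-\varepsilon/n)\,\E\,U_{t-1}(H_{t-1})$. The final value $U_k(H_k)$ is the agent's undiscounted score. Since $k\leq n$, its expectation is at least $(1-\varepsilon)U(H_0,\omega,k)$. By Proposition~\ref{prop:discount}, this is at least $(1-2\varepsilon)\val(H_0,\omega,k)$.

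For the last assertion, return the estimate of Proposition~\ref{prop:estimate} for the initial position. As $\zeta\geq1-\varepsilon$, an accurate estimate is between $(1-\varepsilon)^2$ and $(1-\varepsilon)^{-1}\leq1+2\varepsilon$ times the value.
\end{proof}

In \cite{LiYan} the agent starts with an incomplete 14-tile $T$ and discards first. She can estimate the fourteen numbers $\val(T-T[i],\omega,k)$, discard a tile with the largest estimate, and then follow the policy above. Her winning chance is then at least $(1-O(\varepsilon))\val_k(T,\omega)$, where $\val_k(T,\omega)=\max_i\val_k(T,\omega,i)$ is the optimum.

For estimating values in arbitrary variations, the exponent $h+1$ is within one of the best possible. Indeed, let $H$ be empty and $k=w=n$, and let all tiles be different. The value is 1 if exactly one $h$-tile in $\omega$ has score 1 and the rest have score 0, and it is 0 if all have score 0. Telling these cases apart with bounded error takes $\Omega(n^h)$ evaluations of $f$.

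\section{Conclusions and Future Work}

For a fixed hand size, the discard problem of Li and Yan \cite{LiYan} can be solved to any fixed relative accuracy in polynomial time, and the degree of the polynomial does not depend on the accuracy. This holds for arbitrary tiles, legal hands and non-negative scores. The underlying reason is that a bounded number of kept tiles is nearly as good as any number.

Other mathematical work on Mahjong concerns the computation of deficiency \cite{YanLiLi} and the structure of waiting hands \cite{Cheng,Xue}. Chen, Lai and Lai \cite{ChenLai} study reward shaping for the single-player game. The closest idea in Mahjong AI is due to Kurita and Hoki \cite{Kurita}. They restrict their search to hands on short exchange paths from the current hand to a ready one, and they evaluate the resulting player experimentally. Theorems~\ref{thm:few} and \ref{thm:lower} show what a limit on exchanges can guarantee in the model of \cite{LiYan}.

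Our tree is a form of the sparse sampling of Kearns, Mansour and Ng \cite{Kearns}. Applied directly to the game, their method is exponential in $k$. Goldberg and Chen \cite{Goldberg} approximate general optimal stopping problems, and D\"utting et al.\ \cite{Dutting} approximate the optimal online choice of one item with a random value under random arrival order. Both concern a single irrevocable decision, and in both the degree of the polynomial depends on $\varepsilon$. Fu, Li and Xu \cite{Fu} group decisions into a bounded number of blocks for a class of dynamic programs with a bounded number of internal states. Online selection with discards \cite{Buchbinder} or with shortlists \cite{Agrawal} has been studied for submodular objectives and against the offline optimum. Here the objective is arbitrary and the benchmark is the best online policy.

Several of our tools have known origins. The averaging in Proposition~\ref{prop:avg} is a discrete relative of Krylov's smoothing method for Bellman equations \cite{Krylov}. Small switching costs were used to approximate such equations by Barles and Jakobsen \cite{Barles}. The skipping argument in Proposition~\ref{prop:batch} is a case of predictable sampling \cite{Kallenberg}.

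Three questions remain open here. The first is whether the running time can be made polynomial in $1/\varepsilon$. The second is to find the right exponent in Theorem~\ref{thm:few}, and to decide whether ordinary melds allow a much smaller bound. The third is whether a similar theorem holds against opponents who can rob a discarded tile.

\appendix

\section{Proof of Proposition~\ref{prop:replace}}\label{app:replace}

\begin{proof}
Assume $k\geq1$. Call a draw of the replacement game a \emph{repeat} if the same tile was drawn earlier.

The expected number of repeats is at most $k^2/w\leq\theta k$. So there are at most $\lfloor\sqrt\theta k\rfloor$ repeats with probability at least $1-\sqrt\theta$. Given the times of the repeats, the other draws form a sample without replacement from $\omega$. The agent can pass on all repeats and play optimally for horizon $k-\lfloor\sqrt\theta k\rfloor$ on the other draws. By Lemma~\ref{lem:horizon}, $U'(H,k)\geq(1-\sqrt\theta-2h\theta^{1/4})U(H,\omega,k)$. This proves the first inequality.

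For the second, write $\val'$ for the undiscounted value of the replacement game. Consider an ordinary game with $q$ copies of each tile of $\omega$, in which an $h$-tile with two copies of a tile scores 0. A second copy is then never worth holding. As $q\to\infty$, the first $k$ draws converge in total variation to independent draws, so the values converge to those of the replacement game. Hence Eq.~\eqref{eq:two} gives $\val'\leq2U'$ for all hands and horizons.

Let $\pi$ be a deterministic optimal policy for the discounted replacement game that depends only on the time, the hand and the current draw. In the rest of the proof, $Y_t$ denotes the $t$-th draw of that game. Let $H_t$ be the hand of $\pi$ after $t$ draws, and let $N_t$ be the number of tiles it has kept by then. While the game continues, $\E_tR=z^{N_t}U'(H_t,k-t)$.

An agent who draws without replacement can generate independent uniform terms. If she has seen $j$ different tiles, then with probability $j/w$ she uses one of them, chosen uniformly, as a phantom. Otherwise she uses her next draw. Imitating $\pi$, she loses at most $\E[R;\mathcal B]$. Here $\mathcal B$ is the event that, for some $t<t'$, we have $Y_t=Y_{t'}$, this tile is kept at time $t'$, and it belongs to the final $h$-tile. We split $\mathcal B$ according to the move at time $t$.

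\paragraph{Case 1} Suppose $\pi$ passes at time $t$. Given the first $t-1$ draws and this pass, the rest of the play does not depend on $Y_t$. Each tile is drawn with probability $1/w$, and the final $h$-tile has $h$ members. Thus
\[\E_{t-1}[R;\ Y_t\text{ is passed and is in the final $h$-tile}]\leq\frac hw\,z^{N_{t-1}}U'(H_{t-1},k-t)\leq\frac hw\,\E_{t-1}R .\]
Summed over $t$, this case contributes at most $h\theta\,U'(H,k)$.

\paragraph{Case 2} Suppose $\pi$ keeps $y=Y_t$ and the game continues. Fix the first $t$ draws and a time $t'>t$. The draws strictly between $t$ and $t'$ determine whether $\pi$ would keep $y$ at time $t'$. If it would, then $y\notin H_{t'-1}$. Let $G=S+y$ be the result, where $S\subseteq H_{t'-1}$, and let $N'=N_{t'-1}-N_t\geq1$. Put
\[Q=\E_t\big[z^{N'}U'(G,k-t')\big],\]
where the integrand is 0 if $\pi$ would not keep $y$. Then $\E_t[R;\ Y_{t'}=y\text{ and is kept}]\leq z^{N_t}Q/w$. Write $Q=Q_1+Q_2$, where $Q_1$ comes from $|G|<h$ and $Q_2$ from $|G|=h$.

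We compare $Q$ with the score of a second agent, who starts from $H_t$ and holds on to $y$. She runs $\pi$ in her imagination until time $t'-1$. She arranges its hand in $h-1$ slots, each tile staying in its slot until it is discarded. She chooses one slot $i$ uniformly at random, and really holds $y$ together with the contents of the other $h-2$ slots.

If $|G|<h$, then with probability at least $1/h$ slot $i$ holds no tile of $S$, and her hand contains $G$. She passes at time $t'$ and plays optimally afterwards. This shows that $Q_1\leq h\,\val'(H_t,k-t)$.

For $Q_2$ she plays differently. Whenever $\pi$ puts a new tile in slot $i$ and thereby forms a hand of $h-1$ tiles without $y$, she can end the game with that hand plus $y$. She takes each such opportunity with probability $c$, independently. Suppose $|G|=h$, so that $G=H_{t'-1}+y$. With probability at least $1/h$, slot $i$ receives the last of the $N'$ kept tiles. In that event, with probability at least $c(1-c)^{N'}=cz^{N'}$, she declines all earlier opportunities and takes this one, scoring $f(G)$. So $Q_2\leq(h/c)\val'(H_t,k-t)$.

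It follows that $Q\leq(4h/c)U'(H_t,k-t)$. Hence the pair $t,t'$ contributes at most $\frac{4h}{cw}\E[R;\ Y_t\text{ is kept}]$. The sum over all pairs is at most $(4h\theta/c)\,\E[RN]$. Since $Nz^N\leq1/c$, we have $\E[RN]\leq\val'(H,k)/c\leq2U'(H,k)/c$. So this case contributes at most $(8h\theta/c^2)U'(H,k)$. Adding the two cases proves the second inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We may assume $h=2r+1$. For even $h$, add to the initial hand a tile that cannot be drawn and that every legal $h$-tile must contain. We first use independent draws, and pass to a finite knowledge base at the end. Put $A=32r$ and $M=12rhAb$, and let $k$ be large.

\paragraph{The variation} Every tile has a \emph{label} modulo $2kM$. A \emph{free} tile has no other attribute. Every other tile has a \emph{level} $j\in\{1,\ldots,r\}$ and a \emph{location} in $\{0,b^{-j},2b^{-j},\ldots,1\}$. A draw has level $j$ and any given location of that level with probability $Ab^j/k$. These probabilities add up to some $\mu=O_{h,b}(1/k)$. With probability $1-\mu$ the draw is free. Labels are uniform and independent of everything else.

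A hand is \emph{valid} if it has two tiles of each level and, for each $j$, its tiles of levels at least $j$ lie in an interval of length $b^{-j}$. A valid hand is \emph{perfect} if all its locations are 1. An $h$-tile is legal if it consists of a valid hand and a free tile, and the sum of its labels lies in $\{1,\ldots,M-1\}$. If the hand is perfect, the sum $M$ is allowed too. The initial hand is valid and has all locations 0.

Call a draw a \emph{chance} if it is free and its label, added to the labels in the hand, gives a sum in $\{1,\ldots,M\}$. Whatever the past, this has probability $p=(1-\mu)/(2k)$. If the game ends early, let the draws continue with the last hand unchanged. Let $\sigma$ be the time of the first chance, or $k$ if there is none, and put $P=1-(1-p)^k$. Among the first $\sigma$ draws, let $X$ count those made from an invalid hand, and let $X'$ count those made from a valid hand that is not perfect.

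With probability $p\,\E[X+X'/M]$, a first chance occurs and does not form a legal $h$-tile. Another chance then follows with probability at most $kp\leq1/2$. A win on a draw that is not a chance needs a non-free tile with one of $M$ labels, so it has probability at most $\mu/2$ in the whole game. Hence every policy satisfies
\begin{equation}\label{eq:win}
\Pr[\text{win}]\leq P-\frac p2\,\E[X+X'/M]+\frac\mu2 .
\end{equation}

\paragraph{A good policy} Define a procedure $\mathsf{Move}(j)$, which starts with all tiles of levels at least $j$ at one location $x$. It does nothing if $j=r+1$. Otherwise it repeats the following steps $b$ times.
\begin{enumerate}
\item Wait for a tile of level $j$ at $x+b^{-j}$, and let it replace one tile of level $j$.
\item Run $\mathsf{Move}(j+1)$.
\item Wait for another such tile, let it replace the other tile of level $j$, and increase $x$ by $b^{-j}$.
\end{enumerate}
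Running $\mathsf{Move}(1)$ leads through valid hands to a perfect one. It involves $2b^j$ waits at level $j$, each of mean $k/(Ab^j)$. Its expected duration is therefore $2rk/A=k/16$. An agent who runs it, and who wins whenever she can, has $X=0$ and $\E X'\leq k/16$. She wins with probability at least $P-pk/(16M)$.

\paragraph{Policies that keep few tiles} Consider a policy that keeps at most $b^r/4$ tiles. We claim that
\begin{equation}\label{eq:waste}
\E[X+X'/M]\geq\frac{k}{4M}.
\end{equation}
Let $\alpha$ be the probability that one of the first $\sigma$ draws is made from a perfect hand. We have $\Pr[\sigma=k]\geq1-kp\geq1/2$. If $\alpha\leq1/4$, then $X+X'=k$ with probability at least $1/4$, and Eq.~\eqref{eq:waste} follows.

Suppose $\alpha>1/4$. Call a draw a \emph{$j$-hit} if it is made from an invalid hand, has level $j$, and lies within $b^{-j}$ of a tile of level $j$ in that hand. Let $I_j$ count the $j$-hits among the first $\sigma$ draws. At most $3h$ locations qualify at any time, so
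\[\E I_j\leq3hAb^j\,\E X/k .\]
For a valid hand $H$, let $x(H)$ be the smaller location of its two tiles of level $r$. List the initial hand and the hands formed by keeping a tile. Let $H$ and $H'$ be successive valid hands in this list. Let $j$ be the least level of a hit on the way from $H$ to $H'$, with $j=r+1$ if there is none. We show that
\[|x(H)-x(H')|\leq2b^{1-j}.\]
This is clear if $j=1$. If $j>1$, then $H$ and $H'$ share a tile of level $j-1$. Otherwise both tiles of that level in $H'$ were kept on the way, and the later one was drawn while the earlier one was in an invalid hand. That draw would be a $(j-1)$-hit. Both $x(H)$ and $x(H')$ lie within $b^{1-j}$ of the shared tile, which gives the bound.

To reach a perfect hand, $x$ must travel from 0 to 1. The steps with $j=r+1$ contribute at most $(b^r/4)\cdot2b^{-r}=1/2$. So $\sum_jb^{1-j}I_j\geq1/4$ with probability at least $\alpha$. Taking expectations gives $1/16\leq3rhAb\,\E X/k$, that is, $\E X\geq k/(4M)$. This proves Eq.~\eqref{eq:waste}.

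By Eqs.~\eqref{eq:win} and \eqref{eq:waste}, the good policy beats every policy that keeps at most $b^r/4$ tiles by at least $pk/(16M)-\mu/2$. This tends to $1/(32M)$ as $k\to\infty$. Fix $k$ for which it exceeds $1/(40M)$. Now let $\omega$ contain the tiles in their prescribed rational proportions, with so many copies that $k$ draws with and without replacement differ by less than $1/(1000M)$ in total variation. The gap is then at least $1/(50M)$, and $M=384r^2hb$. Renaming copies, if desired, ensures that no tile occurs more than four times.
\end{proof}

\end{document}
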